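# Self-Social Competitive Propagation: Convergence, Oscillation and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-social model of Mei and Bullo, each individual first reconsiders her product privately, according to a product-conversion graph, and otherwise may imitate a neighbor. Mei and Bullo conjectured that the independence approximation of this model has a globally attracting fixed point. For every connected undirected social network and every open-mindedness vector, we decide whether uniqueness and convergence hold for all primitive product-conversion graphs, with any number of products. There are three cases. If all individuals are equally open-minded, global convergence holds, at a rate independent of the network. If the network is bipartite and its two sides have two distinct constant levels of open-mindedness, the fixed point is unique, but for some product-conversion graph almost no trajectory converges. In every other case the model is dynamically universal: by choosing only the product-conversion graph, any smooth flow on a closed manifold can be approximated, after slowing time, on a locally attracting invariant manifold. For networks of large degree, we also derive accuracy and slow-mixing results for the underlying Markov chain.

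**Keywords:** competitive propagation, product-conversion graph, stability analysis, dynamical universality, independence approximation

## 1 Introduction

*a) Motivation and problem description:* A model of competing products should tell us how the long-run state of a market depends on the products, on the consumers and on the initial seeding. Mei and Bullo [1] studied this question with two graphs: a social network, along which individuals imitate each other, and a product-conversion graph, along which they switch products privately. Apart from their positions in the network, individuals differ in a single number, their open-mindedness.

When imitation comes first, the resulting equations are linear, and [1] describes their limits. When private switching comes first, the equations are quadratic. For this *self-social* model with two products, [1] proves uniqueness of the fixed point and gives sufficient conditions for stability. It conjectures uniqueness and global convergence for more products. We ask for which populations these properties are guaranteed, and what can happen in the others.

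*b) Literature review:* We know of no published theorem on this conjecture. In other models of competitive spreading, Ye et al. [2] design network layers on which either of two viruses can win. Alutto et al. [3] give sufficient conditions for convergence in an adoption-opinion model and find multiple equilibria numerically.

Arbitrary dynamics were found by Smale [4] in general competition equations, by Kozlov and Vakulenko [5] in Lotka–Volterra systems, and by Andrade, Frongillo and Piliouras [6] in replicator equations. These constructions choose the nonlinear interactions. Here the network and the imitation rule are given, and only the private switching probabilities can be chosen. Fiedler and Poláčik [7] are close in spirit: they obtain complicated dynamics from a nonlocal term in a scalar parabolic equation.

We borrow the derivative embedding of Takens [8], Carleman's lifting to monomials [9], and the idea of a strong-migration limit [10]. The instability in Section 6 was suggested by cohort synchronization in periodical insects [11]. Section 7 uses the classical tree argument for propagation of chaos [12]; see [13] for related uniform-in-time estimates.

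*c) Contribution:* Firstly, we classify all populations on connected undirected networks. Global convergence holds for every primitive product-conversion graph exactly when open-mindedness is constant. Uniqueness holds for every such graph exactly when open-mindedness is constant on each neighborhood.

Secondly, every remaining population is dynamically universal, in the local and approximate sense of Definition 2. This is so however small the network and however slight the heterogeneity. The number of products needed depends only on the target dynamics and the accuracy.

Thirdly, we return to the Markov chain. For constant open-mindedness and a primitive product-conversion graph, the error of the independence approximation tends to zero, uniformly in time, as the minimum degree grows. Large replicas of any universal population can instead mix exponentially slowly.

The product-conversion graphs we construct depend on the population and use widely separated switching probabilities. We do not claim that they are typical or of minimal size.

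*d) Organization:* Section 2 gives the model. Section 3 states the classification and proves its positive parts. Section 4 passes to continuous time, and Sections 5 and 6 complete the proof. Section 7 treats the Markov chain, and Section 8 concludes.

## 2 Model Description and Notations

*a) Population:* The social network $G$ is connected and undirected, has no self loops, and has $n\ge2$ nodes with degrees $N_i$. Its row-normalized adjacency matrix is $\tilde A=(\tilde a_{ij})$. Individual $i$ has open-mindedness $\alpha_i\in(0,1)$. We call $(G,\alpha)$ a *population*.

*b) Products and adoption rule:* The product-conversion graph is given by a row-stochastic matrix $\Delta=(\delta_{rs})_{R\times R}$ with diagonal $\delta=(\delta_{11},\dots,\delta_{RR})$. At each step, an individual $i$ holding product $r$ switches to $s\ne r$ with probability $\delta_{rs}$. If she does not switch, then with probability $\alpha_i$ she adopts the previous product of a uniformly chosen neighbor. Individuals update simultaneously and independently.

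*c) Notations:* Distributions over products are row vectors. We write $x\cdot y$ for the scalar product, $x\circ y$ for the entrywise product, and $\succ,\succeq$ for entrywise inequalities. For any quantity indexed by individuals, $y_{-i}=\sum_j\tilde a_{ij}y_j$. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and is a *generator* if in addition its rows sum to zero. The set of row-stochastic $n\times R$ matrices is $S_{nR}$. Finally,
$$\Sigma_a(x)=x\circ a-(x\cdot a)\,x .$$

*d) The self-social NCPM:* The independence approximation gives the network competitive propagation model (NCPM) of [1]. It is the iteration $P(t+1)=F(P(t))$ on $S_{nR}$, where $p_i$ is the $i$-th row of $P$ and
$$F(P)_i=p_i\Delta-\alpha_i\,p_i\circ\delta+\alpha_i(p_i\cdot\delta)\,p_{-i}.\tag{1}$$

*e) Realization of dynamics:* All invariant manifolds below lie in the part of the state space where the probabilities are positive.

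**Definition 1 (Normally attracting manifold).** Let $\mathcal N$ be a compact invariant $C^1$ submanifold without boundary. Let $\psi^t$ be a flow, or the iterates of a map that is a diffeomorphism near $\mathcal N$. Then $\mathcal N$ is *normally attracting*, with rates $\nu>\tau\ge0$, if for some $C$ the following hold along $\mathcal N$:

1. $\|D\psi^t|_{T\mathcal N}\|\le Ce^{\tau|t|}$ for all $t$;
2. the map induced by $D\psi^t$ on the quotient by $T\mathcal N$ has norm at most $Ce^{-\nu t}$ for $t\ge0$.

Such a manifold is asymptotically stable. A finite set of exponentially stable equilibria is a zero-dimensional example.

**Definition 2 (Realization).** Let $\varphi^t$ be a flow on a closed manifold $\mathcal M$, with a fixed $C^1$ distance between maps of $\mathcal M$. A flow $\psi^t$ *$\varepsilon$-realizes* $\varphi$ if there is a $C^1$ embedding $\iota$ of $\mathcal M$, with normally attracting image, such that $\iota^{-1}\psi^t\iota$ is within $\varepsilon$ of $\varphi^t$ for $0\le t\le1$. For the NCPM we require instead that, for some integer $m\geq1$, the map $\iota^{-1}F^t\iota$ be within $\varepsilon$ of $\varphi^{t/m}$ for $t=0,\dots,m$.

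## 3 Asymptotic Behavior of the Self-social NCPM

### 3.1 Structure of the population

**Definition 3 (Three sets of populations).**

- *Case 1 (uniform):* all $\alpha_i$ are equal.
- *Case 2 (two-sided):* $G$ is bipartite, and $\alpha$ is constant on each side, with two different values.
- *Case 3 (mixed):* some individual has two neighbors of different open-mindedness.

Exactly one case holds. Indeed, outside Case 3, $\alpha$ agrees at the two ends of every walk of even length. Such walks join all pairs of nodes if $G$ is not bipartite, and all pairs on the same side if it is.

**Theorem 4 (Trichotomy for the self-social NCPM).**

(i) *In Case 1, let $\Delta$ be primitive, let $\alpha$ denote the common open-mindedness, and let $w$ be the normalized left Perron vector of $\Delta-\alpha\operatorname{diag}(\delta)$. There are $C$ and $\rho<1$, depending only on $\Delta$ and $\alpha$, such that every trajectory satisfies $\|p_i(t)-w\|_1\le C\rho^t$ for all $i$ and $t$.*

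(ii) *In Case 2, the NCPM has exactly one fixed point for every irreducible $\Delta$. For every Case 2 population there is a positive $\Delta$ such that this fixed point is unstable and, for Lebesgue-almost every $P(0)\in S_{nR}$, the trajectory does not converge.*

(iii) *For every smooth flow $\varphi$ on a closed manifold and every $\varepsilon>0$, there is an $R$ with the following property. Every Case 3 population admits a positive $R\times R$ matrix $\Delta$ for which the NCPM $\varepsilon$-realizes $\varphi$. Moreover, for each $k\ge2$, every Case 3 population admits a positive $\Delta$ with $12k$ products and at least $k$ exponentially stable fixed points.*

### 3.2 Convergence in Case 1 and uniqueness in Case 2

Write $c_i=\alpha_i\,p_i\cdot\delta$.

**Proof of Theorem 4(i).** Since $\alpha<1$, the nonnegative matrix $B=\Delta-\alpha\operatorname{diag}(\delta)$ has the same zero pattern as $\Delta$, so it is primitive. Let $\lambda$ be its Perron root and $v\succ0$ its right Perron vector, with $w\cdot v=1$. On the invariant subspace $\{\zeta:\zeta\cdot v=0\}$, choose a norm such that $\|\zeta B\|\le\mu\|\zeta\|$ for some $\mu<\lambda$.

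Put $s_i=p_i\cdot v\in[v_{\min},v_{\max}]$ and $\zeta_i=p_i-s_iw$. Equation (1) reads $p_i^+=p_iB+c_ip_{-i}$. Hence
$$s_i^+=\lambda s_i+c_is_{-i},\qquad \zeta_i^+=\zeta_iB+c_i\zeta_{-i}.$$
With $E=\max_i\|\zeta_i\|/s_i$, we obtain
$$\|\zeta_i^+\|\le E(\mu s_i+c_is_{-i})=E\big(s_i^+-(\lambda-\mu)s_i\big).$$
Thus $E^+\le\rho E$ with $\rho=1-(\lambda-\mu)v_{\min}/v_{\max}$. The claim follows because $p_i-w=\zeta_i-(\zeta_i\cdot\mathbf 1)w$. ∎

**Proof of the uniqueness in Theorem 4(ii).** A fixed point exists by Brouwer's theorem. If $\delta=0$, then $F(P)=P\Delta$ and uniqueness is clear. Otherwise, let $\alpha^{(1)},\alpha^{(2)}$ be the values on the two sides. Each matrix $\Delta-\alpha^{(l)}\operatorname{diag}(\delta)$ is irreducible and substochastic, with some row sum below one. Therefore
$$W_l=\big(I-\Delta+\alpha^{(l)}\operatorname{diag}(\delta)\big)^{-1}\succ0 .$$
At a fixed point, $p_i=c_ip_{-i}W_l$ for $i$ on side $l$. Applying this twice shows that the block $P_1$ of rows on side 1 satisfies $P_1=UP_1W_2W_1$ for some nonnegative matrix $U$.

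By iteration, each row of $P_1$ lies in the cone spanned by the rows of $(W_2W_1)^t$, for every $t$. These cones shrink to the left Perron ray of $W_2W_1$. This determines $P_1$, and the same argument determines the other side. ∎

### 3.3 Interpretations of Theorem 4

1) A population satisfies the conjecture of [1] for all primitive $\Delta$ if and only if it is uniform.

2) A triangle with $\alpha=(\tfrac12,\tfrac12,\tfrac12+10^{-9})$ is in Case 3. With suitable products it has any prescribed number of stable markets, or more, and the initial seeding selects among them.

3) Every Case 3 population can be chaotic. Take for $\varphi$ the geodesic flow of a closed hyperbolic surface. Its time-one map has a strictly invariant expanding cone field, and this property is $C^1$-open. For small $\varepsilon$, every trajectory on the attracting manifold therefore has a positive Lyapunov exponent.

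4) These attracting manifolds survive small changes of $\Delta$ and $\alpha$, by Lemma 5(a) below.

## 4 Reduction to Continuous-time Models

We say that one class of systems *reproduces* another if the flow on any normally attracting manifold of a system in the second class is, for every $\varepsilon$, $\varepsilon$-realized by a system in the first. This relation is transitive. We establish it with the following standard facts.

**Lemma 5 (Persistence).** *Let $\mathcal N$ be normally attracting for a $C^1$ vector field $X_0$, with rates $\nu>\tau$.*

(a) *Every vector field sufficiently $C^1$-close to $X_0$ near $\mathcal N$ has a normally attracting manifold that contains all its compact invariant sets in a fixed neighborhood of $\mathcal N$. As the perturbation tends to zero, this manifold and its flow for $0\le t\le1$ converge in $C^1$ to those of $X_0$, and the rates can be taken to converge to $\nu,\tau$. The same holds for diffeomorphisms.*

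(b) *Suppose the state space of $X_0$ is a locally invariant submanifold of a larger system. If, along $\mathcal N$, the linearization normal to this submanifold decays at a rate greater than $\tau$, then $\mathcal N$ is normally attracting in the larger system. The same holds for maps.*

(c) *Let $L$ be a constant Hurwitz matrix, let $j\in\{1,2\}$, and let $X,Z,y_0$ be smooth. If $X_0(x)=X(x,y_0(x),0)$, then for each $\varepsilon$ the system*
$$\dot x=X(x,y,\eta),\qquad \eta^j\dot y=L\big(y-y_0(x)\big)+\eta Z(x,y,\eta)$$
*$\varepsilon$-realizes the flow on $\mathcal N$ for all small $\eta>0$, on a manifold close to the graph of $y_0$ over $\mathcal N$.*

**Proof.** Part (a) is the persistence theorem of [14] and [15, Theorem 4.1]. In (b), the normal linearization is block triangular, and both diagonal blocks decay at rates greater than $\tau$.

For (c), Fenichel's theorem [16, Theorem 9.1] gives a locally invariant graph $y=Y(x,\eta)$ over a neighborhood of $\mathcal N$, with $Y$ of class $C^2$ and $Y(x,0)=y_0(x)$. The vector field on this graph tends to $X_0$ in $C^1$. The normal linearization is $\eta^{-j}(L+O(\eta))$. Now apply (a) and (b). ∎

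In (1), the diagonal of $\Delta$ determines both how often a product is kept and how often its owners imitate. We first remove this coupling. Consider the following system on $S_{nK}$, whose $K$ states we call *types*:
$$\dot p_i=p_iQ-\alpha_i\,p_i\circ d+\alpha_i(p_i\cdot d)\,p_{-i}.\tag{2}$$
The generator $Q$ and the vector $d\succ0$ are arbitrary.

**Lemma 6 (Three products per type).** *For every population, the NCPM with $3K$ products and positive $\Delta$ reproduces the systems (2) with $K$ types.*

**Proof.** By Lemma 5(a), we may assume that the off-diagonal entries of $Q$ are positive. Give each type $\ell$ three products, and let $m$ be large. From a product of type $\ell$, let the entry of $\Delta$ be

- $d_\ell/m$ to itself;
- $\tfrac12\big(1+(Q_{\ell\ell}-d_\ell)/m\big)$ to each of the other two products of type $\ell$;
- $Q_{\ell\ell'}/(3m)$ to each product of a type $\ell'\neq\ell$.

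This matrix is positive and row-stochastic. Let $x$ collect the total probabilities of the types, and let $\zeta$ collect the deviations of each product's probability from one third of its type's total. If $X$ is the vector field (2), substitution in (1) gives
$$x^+=E_m(x):=x+X(x)/m,\qquad \zeta^+=\big(-\tfrac12I+T(x)/m\big)\zeta,\tag{3}$$
where the linear operator $T(x)$ is affine in $x$ and independent of $m$.

Let $\mathcal N$ be normally attracting for the flow $\psi^t$ of $X$. Euler's method converges for both (2) and its variational equation. Hence $E_m^t-\psi^{t/m}\to0$ in $C^1$ near $\mathcal N$, uniformly for $0\le t\le m$. Lemma 5(a) gives a normally attracting manifold $\mathcal N_m$ of $E_m^m$ that converges to $\mathcal N$.

The compact set $E_m(\mathcal N_m)$ is also invariant under $E_m^m$ and close to $\mathcal N$, so it is contained in $\mathcal N_m$. Since $E_m^m(\mathcal N_m)=\mathcal N_m$, the two sets are equal. Thus $\mathcal N_m$ is normally attracting for $E_m$, with tangential rate $O(1/m)$. The variable $\zeta$ contracts at rate $\log2-O(1/m)$, so Lemma 5(b) completes the proof. ∎

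Next we give the imitation rates a second profile across individuals. Put
$$\beta_i=\frac{\alpha_i}{1+\alpha_i},\qquad \kappa_i=\alpha_i+\beta_i .$$
For arbitrary $d,g\succ0$ and an arbitrary generator $Q$, consider
$$\dot p_i=p_iQ-p_i\circ k_i+(p_i\cdot k_i)\,p_{-i},\qquad k_i=\alpha_id+\beta_ig.\tag{4}$$

**Lemma 7 (Short-lived types).** *For every population, the systems (2) with $2K$ types reproduce the systems (4) with $K$ types.*

**Proof.** Keep $Q$ and $d$ on the original types, and add a companion to each type $\ell$. Type $\ell$ converts to its companion at rate $g_\ell$. The companion converts back at rate $1/\eta$, and its entry of $d$ is $1/\eta$.

Let $\eta y_{i\ell}$ be the probability of the companion, and let $p_{i\ell}$ be the total probability of the pair. Then (2) becomes
$$\begin{aligned}\dot p_i&=p_iQ-\alpha_i(p_i\circ d+y_i)+\alpha_i(p_i\cdot d+y_i\cdot\mathbf 1)\,p_{-i}+O(\eta),\\ \eta\dot y_i&=p_i\circ g-(1+\alpha_i)y_i+O(\eta),\end{aligned}$$
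with polynomial remainders. Substituting $y_i=p_i\circ g/(1+\alpha_i)\succ0$ in the first equation at $\eta=0$ gives (4). Apply Lemma 5(c). ∎

## 5 Analysis of Mixed Populations

### 5.1 A scalar feedback generated by the network

On the simplex of distributions over $K$ types, consider
$$\dot x=xQ+\Sigma_f(x)-(x\cdot a)\,\Sigma_a(x),\tag{5}$$
where $Q$ is a generator and $f,a\in\mathbb R^K$. This equation does not involve the population. The next lemma is the only step that uses Case 3.

**Lemma 8 (Fast imitation).** *For every Case 3 population, the systems (4) with $K$ types reproduce the systems (5) with $K$ types.*

**Proof.** *Step 1: choice of rates.* Let $\omega_i$ be proportional to $N_i$, scaled so that the numbers $\pi_i=\omega_i/\kappa_i$ sum to one. Then $\omega\tilde A=\omega$. Write $\langle u,v\rangle_\omega=\sum_i\omega_iu_iv_i$. Define
$$\phi_i=\frac{\alpha_i}{\kappa_i}-\theta=\frac{1+\alpha_i}{2+\alpha_i}-\theta,$$
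with $\theta$ chosen so that $\sum_i\omega_i\phi_i=0$. Since $G$ is connected, there is a unique $\psi\in\mathbb R^n$ with $(I-\tilde A)\psi=\phi$ and $\sum_i\pi_i\psi_i=0$.

For vectors $a,f$ to be chosen, set
$$d=\eta^{-2}\mathbf 1-\eta^{-1}(1-\theta)a-f,\qquad g=\eta^{-2}\mathbf 1+\eta^{-1}\theta a-f.$$
These are positive for small $\eta$, and $k_i=\kappa_i(\eta^{-2}\mathbf 1-\eta^{-1}\phi_ia-f)$.

*Step 2: the slow equation.* Write (4) as
$$\dot p_i=p_iQ-\Sigma_{k_i}(p_i)+(p_i\cdot k_i)(p_{-i}-p_i).$$
Use coordinates $p_i=x+\eta y_i$ with $\sum_i\pi_iy_i=0$. Expansion gives
$$\begin{aligned}\dot p_i={}&\eta^{-1}\kappa_i\big[\phi_i\Sigma_a(x)+y_{-i}-y_i\big]+xQ\\&+\kappa_i\big[\Sigma_f(x)+\phi_iD\Sigma_a(x)[y_i]-\phi_i(x\cdot a)(y_{-i}-y_i)\big]+O(\eta),\end{aligned}$$
with a polynomial remainder. The term of order $\eta^{-1}$ cancels in $\dot x=\sum_i\pi_i\dot p_i$. Therefore
$$\eta^2\dot y_i=\kappa_i\big[\phi_i\Sigma_a(x)+y_{-i}-y_i\big]+O(\eta).$$
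The irreducible generator $\operatorname{diag}(\kappa)(\tilde A-I)$ has stationary distribution $\pi$, so it is Hurwitz on $\{\sum_i\pi_iy_i=0\}$. Thus Lemma 5(c) applies, with fast equilibrium $y_i=\psi_i\Sigma_a(x)$.

At this equilibrium, $y_{-i}-y_i=-\phi_i\Sigma_a(x)$. Direct differentiation gives
$$D\Sigma_a(x)[\Sigma_a(x)]=\Sigma_{a\circ a}(x)-2(x\cdot a)\Sigma_a(x).$$
The slow equation is therefore
$$\dot x=xQ+\Big(\sum_i\omega_i\Big)\Sigma_f(x)+\langle\phi,\psi\rangle_\omega\,\Sigma_{a\circ a}(x)-\chi\,(x\cdot a)\Sigma_a(x),\tag{6}$$
where $\chi=2\langle\phi,\psi\rangle_\omega-\langle\phi,\phi\rangle_\omega$.

*Step 3: the sign of $\chi$.* Since $\psi-\phi=\tilde A\psi$ and $\omega\tilde A=\omega$,
$$\chi=\|\psi\|_\omega^2-\|\tilde A\psi\|_\omega^2=\sum_i\omega_i\sum_j\tilde a_{ij}(\psi_j-\psi_{-i})^2 .\tag{7}$$
Suppose $\chi=0$. Then $\psi$ is constant on every neighborhood, so it is constant, or constant on each side of a bipartition. The same is then true of $\phi=(I-\tilde A)\psi$. Since $\phi_i$ is strictly increasing in $\alpha_i$, this contradicts Case 3.

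Hence $\chi>0$. Replacing $a$ by $a/\sqrt\chi$ and then adjusting $f$ turns (6) into any prescribed system (5). ∎

### 5.2 Universality of a scalar feedback

On the open positive orthant of $\mathbb R^K$, consider
$$\dot z=s+zM+(z\cdot b)\,z\circ a,\tag{8}$$
where $s\succeq0$ and $M$ is Metzler.

**Lemma 9 (Arbitrary feedback weights).** *The systems (5) with $K+2$ types reproduce the systems (8) in dimension $K$ with $a\succ0$ and arbitrary $b$.*

**Proof.** Write $b=b^+-b^-$ with $b^\pm\succ0$, and introduce a scalar $y$:
$$\dot z=s+zM+(y-z\cdot b^-)\,z\circ a,\qquad \dot y=\eta^{-1}(z\cdot b^+-y)-(y-z\cdot b^-)\,y .$$
By Lemma 5(c), these systems reproduce the given one. They again have the form (8), with coefficient vectors $(a,-1)$ and $(-b^-,1)$. At the cost of one dimension, we may therefore assume that $a_\ell b_\ell<0$ for every $\ell$.

Put $m_\ell=-b_\ell/a_\ell>0$, add a type $0$, and take a new small parameter $\eta$. Let $\hat a=(0,a/\eta)$, and define a Metzler matrix by
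$$\hat M_{00}=\hat M_{\ell0}=0,\qquad \hat M_{0\ell}=\eta^2m_\ell s_\ell,\qquad \hat M_{\ell\ell'}=M_{\ell\ell'}m_{\ell'}/m_\ell .$$
Let $f$ be the vector of row sums of $\hat M$, and let $Q=\hat M-\operatorname{diag}(f)$. In the coordinates $z_\ell=x_\ell/(\eta^2m_\ell x_0)$ on the open simplex, system (5) with data $Q,f,\hat a$ is exactly
$$\dot z=s+zM+\frac{z\cdot b}{1+\eta^2\,z\cdot m}\,z\circ a .$$
Let $\eta\to0$ and apply Lemma 5(a). ∎

**Lemma 10 (Realization by one feedback).** *Every smooth flow on a closed manifold $\mathcal M$ is, for every $\varepsilon$, $\varepsilon$-realized by a system (8) with $a\succ0$. For $k\ge2$, some such system in dimension $2k-2$ has $k$ exponentially stable positive equilibria.*

**Proof.** *Step 1: embedding by derivatives.* This is the argument of Takens [8]. After a $C^1$-small perturbation, the generating vector field $X$ has finitely many zeros, and $DX$ has simple eigenvalues at each. Put $q=2\dim\mathcal M+1$. For a function $h$, let
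$$\Phi_h=(h,Xh,\dots,X^{q-1}h).$$
Embed $\mathcal M$ in a Euclidean space. Let $\mathcal H$ be a finite-dimensional space of polynomials in which the $q$-jets at any two distinct points can be prescribed independently.

If $X(x)\ne0$, choose coordinates near $x$ in which $X=\partial_1$. For $x'\ne x$ and for a tangent vector $v\ne0$ at $x$, the linear maps
$$h\mapsto\Phi_h(x)-\Phi_h(x'),\qquad h\mapsto D\Phi_h(x)v$$
are then seen to map $\mathcal H$ onto $\mathbb R^q$. Their zero sets, in the variables $(x,x',h)$ and $(x,v,h)$, are manifolds of dimension $\dim\mathcal H-1$. They project to null sets in $\mathcal H$.

In addition, almost every $h$ separates the zeros of $X$, and at each zero $dh$ annihilates no complex eigenvector of $DX$. At a zero, $d(X^jh)=dh\,(DX)^j$, so $D\Phi_h$ is injective there too. Hence $\Phi=\Phi_h$ is an embedding for some $h$.

*Step 2: making the image attracting.* Let $\tau_0$ be a tangential rate for the flow of $X$. In Steps 2 and 3 we use column vectors, with standard basis $e_1,\dots,e_q$. Let $Jy=(y_2,\dots,y_q,0)^\top$, so that
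$$D\Phi\,X=J\Phi+(X^qh)e_q.$$
Choose a row vector $\gamma$ such that the companion matrix $J+e_q\gamma$ has distinct real eigenvalues below $-(\tau_0+1)$. Use the inner product that makes its eigenvectors orthonormal. Let $\Pi$ be the nearest-point projection onto $\Phi(\mathcal M)$, which is smooth on a tubular neighborhood. Consider
$$\dot y=Jy+v(y)e_q,\qquad v(y)=(X^qh)(\Phi^{-1}\Pi y)+\gamma(y-\Pi y).\tag{9}$$
The right-hand side is the sum of $(J+e_q\gamma)(y-\Pi y)$ and a vector tangent to $\Phi(\mathcal M)$ at $\Pi y$. The gradient of $\frac12|y-\Pi y|^2$ is $y-\Pi y$, which is orthogonal to that tangent vector. Hence
$$\tfrac{d}{dt}|y-\Pi y|^2\le-2(\tau_0+1)|y-\Pi y|^2 .$$
So $\Phi(\mathcal M)$ is normally attracting for (9) and carries the flow of $X$.

*Step 3: positive coordinates.* Choose distinct $\lambda_1,\dots,\lambda_q>\tau_0+2$. The pair $(-\operatorname{diag}(\lambda),\mathbf 1)$ is controllable, so it is similar to a companion pair. A companion matrix differs from $J$ only in its last row, and this row can be absorbed into $v$. Thus a linear change of coordinates turns (9) into
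$$\dot\xi_j=-\lambda_j\xi_j+U(\xi),\qquad j=1,\dots,q,$$
with one smooth function $U$. By Lemma 5(a), we may replace $U$ by a polynomial. We may then replace $U(\xi)$ in the $j$-th equation by $U(\xi)(1+\eta\xi_j)$, for small $\eta$. With $w_j=1+\eta\xi_j$ and $u(w)=\eta U(\xi)$, we obtain
$$\dot w_j=\lambda_j(1-w_j)+u(w)\,w_j .\tag{10}$$
If the perturbations are small, then on the invariant manifold $w\succ0$ and $|u|<1$, and its tangential rate is below $\tau_0+1$.

*Step 4: lifting to monomials.* Write $u(w)=\sum_{|\mu|\le D}b_\mu w^\mu$ in multi-index notation, with $D\geq1$. Introduce variables $z_\mu$ for $1\le|\mu|\le D$, set $z_0=1$ and $\hat u=\sum_\mu b_\mu z_\mu$, and let
$$\dot z_\mu=\sum_j\mu_j\lambda_j(z_{\mu-e_j}-z_\mu)+|\mu|\,\hat u\,z_\mu .\tag{11}$$
This has the form (8) with $a_\mu=|\mu|$, after the constant term of $\hat u$ is absorbed into the diagonal of $M$.

Put $w_j=z_{e_j}$. The graph $z_\mu=w^\mu$ is invariant and carries (10). The errors $z_\mu-w^\mu$, for $|\mu|\ge2$, satisfy a homogeneous linear system that is triangular in the degree. Along the invariant manifold, its diagonal entries are
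$$\sum_j\mu_j(\hat u-\lambda_j)<-2(\tau_0+1).$$
Lemma 5(b) proves the first claim.

*Step 5: stable equilibria.* Take $q=1$ and $\lambda=(2k-1)!$. There is a polynomial $u$ of degree $2k-2$ with
$$\lambda(1-w)+u(w)w=-\prod_{j=1}^{2k-1}(w-j),$$
because the constant terms agree. The equilibria $w=1,3,\dots,2k-1$ are exponentially stable. At each of them, the diagonal entries of the error system are $\mu(u-\lambda)=-\mu\lambda/w<0$. So they remain exponentially stable in (11), which has dimension $2k-2$. ∎

**Proof of Theorem 4(iii).** Apply Lemmas 10, 9, 8, 7 and 6 in this order, allowing an error $\varepsilon/5$ in each. If Lemma 10 gives dimension $K$, the final number of products is $6(K+2)$. This does not depend on the population. For $K=2k-2$ it equals $12k$. ∎

## 6 Analysis of Two-sided Populations

In Case 2 the coefficient (7) vanishes, in agreement with the uniqueness of the fixed point. We obtain instability instead from a long cycle of types, whose weakly damped rotation is amplified by imitation.

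**Lemma 11 (An unstable equilibrium for two individuals).** *Let $n=2$ and $\alpha_1>\alpha_2$. Some system (4) has an interior equilibrium whose Jacobian is invertible and has an eigenvalue with positive real part.*

**Proof.** We index the individuals by $j\in\{1,2\}$, so that $-j$ denotes the other one, and write $\mathrm i=\sqrt{-1}$. Note that $\kappa_1>\kappa_2$.

*Step 1: the equilibrium.* For $0\le\eta\le\rho<1$, define on the circle
$$z_2(\theta)=1+\rho\cos\theta,\qquad z_1(\theta)=z_2(\theta)(1+\eta\sin\theta),\qquad r_j=\kappa_jz_{-j}/z_j .$$
The types are the $K\ge3$ multiples of $\sigma=2\pi/K$. Let $Q$ move $\theta$ to $\theta+\sigma$ at rate $1/\sigma$. Write $\langle\cdot\rangle$ for the average over the types, or over the circle in Step 3. In both cases $\langle z_j\rangle=1$. Set
$$k_j(\theta)=r_j(\theta)+\frac{z_j(\theta-\sigma)-z_j(\theta)}{\sigma z_j(\theta)} .$$
Then $k_j=\kappa_j+O(\rho)$, uniformly in $K$. The vectors $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ are linearly independent, so $k_j=\alpha_jd+\beta_jg$ with $d,g=\mathbf 1+O(\rho)$. Fix $\rho>0$ small enough that $d,g\succ0$.

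The distributions $p_j^*=z_j/K$ satisfy $p_j^*\cdot k_j=\kappa_j$, and they form an equilibrium of (4).

*Step 2: linearization.* For perturbations $p_j^*\circ h_j$ with $\langle z_jh_j\rangle=0$, the linearized system is
$$\dot h_j=(\mathcal G_Kh)_j+r_ju_j,\qquad u_j=\langle z_jk_jh_j\rangle/\kappa_j,$$
where
$$(\mathcal G_Kh)_j(\theta)=\frac{z_j(\theta-\sigma)}{z_j(\theta)}\,\frac{h_j(\theta-\sigma)-h_j(\theta)}{\sigma}+r_j(h_{-j}-h_j).$$
Thus $s$ is an eigenvalue exactly when there are $h\neq0$ and $u\in\mathbb C^2$ with
$$(s-\mathcal G_K)h=(r_1u_1,r_2u_2),\qquad \langle z_1h_1\rangle=\langle z_2h_2\rangle=0.\tag{12}$$
Indeed, multiplying the $j$-th equation by $z_j$ and averaging recovers the formula for $u_j$.

Zero is not an eigenvalue. If $s=0$ in (12), then $\mathcal G_K$ maps $(h_1-u_1,h_2)$ to $(0,-r_2(u_1+u_2))$. The operator $\mathcal G_K$ is an irreducible generator, so averaging against its stationary distribution gives $u_1+u_2=0$. Then $h_1$ and $h_2$ are constant, and the constraints force $h=0$.

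*Step 3: the limiting eigenvalue problem.* Let $(\mathcal Gh)_j=-h_j'+r_j(h_{-j}-h_j)$ act on pairs of periodic functions. Put
$$\pi_j=\frac{\kappa_{-j}}{\kappa_1+\kappa_2},\qquad \Lambda(h)=\big\langle e^{\mathrm i\theta}(\pi_1h_1+\pi_2h_2)\big\rangle .$$
We solve
$$sh_j+h_j'=r_j(h_{-j}-h_j+u_j),\qquad \langle z_jh_j\rangle=0,\qquad \Lambda(h)=1.\tag{13}$$
At $\eta=0$ we have $r_j=\kappa_j$, and a solution is
$$s=\mathrm i,\qquad h_j^0=e^{-\mathrm i\theta}-\rho/2,\qquad u_j^0=-\mathrm i\rho/(2\kappa_j).$$
The derivative of (13) in $(h,u,s)$ at this solution is a Fredholm operator of index zero from $C^1\times\mathbb C^3$ to $C^0\times\mathbb C^3$. An element of its kernel satisfies
$$\tilde s\,h_j^0+\mathrm i\tilde h_j+\tilde h_j'=\kappa_j(\tilde h_{-j}-\tilde h_j+\tilde u_j).\tag{14}$$
Applying $\Lambda$, and using $\pi_1\kappa_1=\pi_2\kappa_2$, gives $\tilde s=0$. On the Fourier mode $e^{-\mathrm il\theta}$, the operator acting on $\tilde h$ has eigenvalues $\mathrm i(1-l)$ and $\mathrm i(1-l)+\kappa_1+\kappa_2$. So $\tilde h$ is a constant vector plus a multiple of $e^{-\mathrm i\theta}(1,1)$. The three side conditions give $\tilde h=0$, and then $\tilde u=0$.

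The implicit function theorem therefore continues the solution to small $\eta$. Differentiating (13) in $\eta$ at zero gives (14) with the extra term $u_j^0\,\partial_\eta r_j$ on the right. Here $\partial_\eta r_1=-\kappa_1\sin\theta$ and $\partial_\eta r_2=\kappa_2\sin\theta$. Applying $\Lambda$ yields
$$s'(0)=-\frac{\mathrm i\rho}{2}(\pi_2-\pi_1)\langle e^{\mathrm i\theta}\sin\theta\rangle=\frac\rho4\,\frac{\kappa_1-\kappa_2}{\kappa_1+\kappa_2}>0 .$$
Fix a small $\eta>0$ for which $\operatorname{Re}s(\eta)>0$ and $u\ne0$.

*Step 4: finitely many types.* Both $\mathcal G$ and $\mathcal G_K$ generate Markov semigroups. For $\operatorname{Re}s>0$, their resolvents have supremum norm at most $1/\operatorname{Re}s$. Define a holomorphic $2\times2$ matrix by
$$\Gamma(s)u=\big(\langle z_jh_j\rangle\big)_{j=1,2},\qquad h=(s-\mathcal G)^{-1}(r_1u_1,r_2u_2),$$
and define $\Gamma_K$ from $\mathcal G_K$ in the same way.

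The differential equation bounds $h$ in $C^2$, locally uniformly in $s$. So $\mathcal G_Kh=\mathcal Gh+O(1/K)$ on the types, and the resolvent bound gives $\Gamma_K\to\Gamma$ locally uniformly.

By Step 3, $\det\Gamma$ vanishes at $s(\eta)$. It is not identically zero, since $s\Gamma(s)\to\operatorname{diag}(\kappa_1,\kappa_2)$ as $s\to+\infty$. By Hurwitz's theorem, $\det\Gamma_K$ has a zero with positive real part for all large $K$. By (12), this zero is an eigenvalue. ∎

**Proof of the instability in Theorem 4(ii).** States that are constant on each side of $G$ form an invariant set, on which the dynamics are those of two individuals.

The equilibrium of Lemma 11 is nondegenerate. It therefore persists, together with an unstable eigenvalue, under $C^1$-small perturbations. Apply this on the slow manifold in the proof of Lemma 7, and then perturb $Q$ so that its off-diagonal entries are positive. We obtain a system (2) with an interior equilibrium and an eigenvalue $s$ with $\operatorname{Re}s>0$.

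Build $\Delta$ as in Lemma 6. By (3), the NCPM on $G$ has a fixed point $P^*$ with the eigenvalue $1+s/m$, of modulus greater than one. Also by (3), $DF$ is invertible throughout $S_{nR}$ when $m$ is large.

By the center-stable manifold theorem [17, Theorem III.7], the points whose forward orbits remain near $P^*$ lie in a $C^1$ submanifold of positive codimension. Since $P^*$ is the only fixed point, every convergent trajectory eventually enters this null set. Preimages of null sets under a local diffeomorphism are null, so the initial states of convergent trajectories form a null set. ∎

## 7 Consequences for the Markov-chain Model

Let $D_i(t)$ be the product held by individual $i$ in the chain of Section 2b.

The *$N$-fold replica* of a population replaces each individual by a community of $N$ individuals with the same open-mindedness, and joins all members of adjacent communities. Let $\hat P(t)\in S_{nR}$ record the market shares within the communities.

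**Theorem 12 (Accuracy and lock-in).**

(i) *In Case 1, let $\Delta$ be primitive, and let the initial states be independent with laws $p_i(0)$. There are $C,\gamma>0$, depending only on $\Delta$ and $\alpha$, such that*
$$\sup_{t\ge0}\max_{i,r}\big|\mathbb P[D_i(t)=r]-p_{ir}(t)\big|\le C\big(\min_iN_i\big)^{-\gamma}.$$

(ii) *For any population and any $\Delta$, let $\mathcal N$ be normally attracting for the NCPM, and let $\eta>0$. There are arbitrarily small neighborhoods $W$ of $\mathcal N$, each with a constant $c>0$, such that the following holds for large $N$. If $\hat P(0)\in W$, then with probability at least $1-e^{-cN}$,*
$$\hat P(t)\in W\quad\text{and}\quad\|\hat P(t+1)-F(\hat P(t))\|_{\max}\le\eta\qquad\text{for all }t\le e^{cN}.$$
*In particular, every Case 3 population admits a positive $\Delta$ with 24 products for which the chain on its $N$-fold replica has mixing time at least $e^{cN}$, for some $c>0$ and all large $N$.*

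**Proof.** (i) Put $N_{\min}=\min_iN_i$. At every step, let each individual sample a neighbor, whether or not she uses it. Tracing $D_i(s)$ back to time zero gives a binary tree with $2^l$ vertices at depth $l$.

Couple this tree with one in which every vertex uses fresh randomness and every leaf has an independent initial state. By induction on (1), the root of the second tree has law $p_i(s)$. The trees agree unless two vertices at the same depth carry the same individual. This has probability at most
$$\sum_{l=1}^s\frac{2^{l-1}\,2^l}{N_{\min}}\le\frac{4^s}{N_{\min}}.$$
This bounds the error for all $t\le s$.

For $t>s$, condition on the configuration at time $t-s$, and apply the same bound together with Theorem 4(i). The error is at most $4^s/N_{\min}+2C\rho^s$. Choose $s=\lfloor\log_{16}N_{\min}\rfloor$.

(ii) Given the configuration at time $t$, the new states are independent and $\hat P(t+1)$ has mean $F(\hat P(t))$. By Hoeffding's inequality, a deviation greater than $\eta$ has conditional probability at most $2nRe^{-2N\eta^2}$.

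Since $\mathcal N$ is asymptotically stable, it has arbitrarily small compact neighborhoods $W$ with $F(W)\subset\operatorname{int}W$. Decrease $\eta$ below the distance from $F(W)$ to the complement of $W$. A union bound proves the claim with $c=\eta^2/2$.

Finally, take disjoint neighborhoods of the two stable fixed points given by Theorem 4(iii) with $k=2$. For large $N$, each contains a possible value of $\hat P(0)$. The two chains started there remain at total variation distance greater than $1/2$ up to time $e^{cN}$. ∎

## 8 Conclusion

Whether the self-social NCPM is predictable for all primitive product-conversion graphs is decided by a local property of the population. Equal open-mindedness guarantees global convergence. Equal open-mindedness within each neighborhood guarantees uniqueness, but in the two-sided case not convergence. A single individual with two unequally open-minded neighbors allows arbitrary smooth dynamics to be approximated on a locally attracting manifold.

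Our constructions use many products, and they do not decide the conjecture for $R=3$. It also remains to determine which attractors two-sided populations can have, and to extend the classification to directed networks.
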